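# A short proof of the cross-ratio bound on the self-concordance parameter of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$ be a regular convex cone, $x^*$ an interior point, and $e_1,\dots,e_n$ linearly independent boundary points. Hildebrand associated $n$ projective cross-ratios $q_k$ with these data and used them to bound from below the parameter $\nu$ of every logarithmically homogeneous self-concordant barrier $F$ on $K$. We give a short, self-contained proof of his theorem. Rescale $e_k$ to a vector $u_k$ such that $x^*-u_k$ is also a boundary point. Then $x^*=\sum_k q_ku_k$, and the functional $-F'(x^*)$ takes a value between $1$ and $\nu-1$ on each $u_k$. The bound follows by the triangle inequality. The argument also shows that the bound is a consequence of Nesterov's bound in terms of recession directions, and that it holds for self-concordant barriers which are not logarithmically homogeneous.

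## 1 Introduction

The iteration bounds of interior point methods for a conic program depend on the barrier chosen for the underlying cone. Let $K\subset\mathbb R^n$, $n\ge2$, be a *regular* convex cone, that is, a closed convex cone which has nonempty interior $K^o$ and contains no line. A convex $C^3$ function $F:K^o\to\mathbb R$ is a *logarithmically homogeneous self-concordant barrier* with parameter $\nu$ if

$$|F'''(x)[h,h,h]|\le 2\,(F''(x)[h,h])^{3/2}\qquad\forall\ x\in K^o,\ h\in\mathbb R^n,\tag{1}$$

$$\lim_{x\to\partial K}F(x)=+\infty,\tag{2}$$

$$F(\alpha x)=F(x)-\nu\log\alpha\qquad\forall\ \alpha>0,\ x\in K^o.\tag{3}$$

A smaller parameter gives a better iteration bound, so one wants to know how small $\nu$ can be on a given cone.

The first lower bound, which applies near a polyhedral corner, is due to Nesterov and Nemirovski [5, Sect. 2.3.4]. Nesterov [4, Theorem 4.3.1] gave a version in terms of recession directions; see [1] for recent applications. Hildebrand [2, Theorem 4.4] obtained a bound in terms of cross-ratios, which is informative also for cones with smooth boundary. The values it gives for the power cone and the $p$-norm cones were recently improved by Zhang, Fu and Dai [7] and by Pirau and Hildebrand [6].

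The proof in [2] has two stages. The first is an estimate on 2-dimensional sections of $K$, obtained by comparison arguments for a nonlinear third-order differential inequality. The second is the solution of a constrained minimax problem over the possible gradients of $F$. The first stage can now be replaced by either of two later estimates, both of which also control the Hessian. One is [3, Corollary 3.7], proved by optimal control. The other is [7, Lemma 3.2], which gives the shortest such route we know. It uses the self-concordance of the Legendre transform of $F$ and minimizes two quadratic functions, arising from the primal and the dual Dikin ellipsoid.

In this note we prove the full theorem directly from (1)–(3), and shorten both stages. For the first, we restrict $F$ to a half-line parallel to a boundary ray rather than to a chord. There it suffices to compare $F$ with $-\log t$, and no duality is needed. For the second, we observe that the cross-ratios are the coordinates of the interior point in a suitable basis. The minimax problem then gives way to one triangle inequality.

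The inequality on the half-line is not new. It is the main step in the proof of [4, Theorem 4.3.1], and we include a direct proof. Our contribution is to show that it yields the cross-ratio bound, a deduction we have not seen in the literature.

The paper is organized as follows. Section 2 identifies the cross-ratios as coordinates, Section 3 treats the half-line, and Section 4 completes the proof. The proof does not depend on the last two sections. Section 5 relates it to earlier estimates, and Section 6 gives an extension and an example.

## 2 Cross-ratios as coordinates

We use the convention

$$(x_1,x_2;x_3,x_4)=\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_4)(x_2-x_3)},$$

in which factors containing $\infty$ cancel. In particular, $(\infty,0;1,c)=c$ for every $c\in\mathbb R$. The cross-ratio of four lines through the origin of a plane is the cross-ratio of their values in any projective parameter.

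The following is the setting of [2, Assumption 4.1].

**Assumption 2.1.** *Let $K\subset\mathbb R^n$ be a regular convex cone, let $x^*\in K^o$, and let $e_1,\dots,e_n\in\partial K$ be linearly independent. For each $k$, let $y_k\in\partial K$ be such that $L_k=\operatorname{span}\{e_k,y_k\}$ is a plane containing $x^*$. Denote by $l_{e_k},l_{x^*},l_{y_k}$ the lines spanned by $e_k,x^*,y_k$, and put*

$$l_{z_k}=L_k\cap\operatorname{span}\{e_j\mid j\ne k\},\qquad q_k=(l_{e_k},l_{x^*};l_{y_k},l_{z_k}).$$

The hyperplane $\operatorname{span}\{e_j\mid j\neq k\}$ does not contain $e_k$, so $l_{z_k}$ is a line. It represents the point $z_k$, possibly at infinity, where the affine line through $e_k$ and $y_k$ meets this hyperplane.

**Lemma 2.2.** *Under Assumption 2.1 there exist $u_k,v_k\in\partial K$ such that*

$$x^*=u_k+v_k\quad\text{for every }k,\qquad x^*=\sum_k q_ku_k.\tag{4}$$

*Proof.* The plane $L_k$ meets $K^o$, so $K\cap L_k$ is a planar cone with relative interior $K^o\cap L_k$. Its two boundary rays are generated by $e_k$ and $y_k$. Hence $x^*=u_k+v_k$, where $u_k$ and $v_k$ are positive multiples of $e_k$ and $y_k$, respectively.

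The $u_k$ form a basis, so we may write $x^*=\sum_k c_ku_k$. The nonzero vector $x^*-c_ku_k=\sum_{j\ne k}c_ju_j$ spans $l_{z_k}$. Assign the projective parameter $\lambda$ to the line spanned by $x^*-\lambda u_k$. Then $l_{e_k},l_{x^*},l_{y_k},l_{z_k}$ have parameters $\infty,0,1,c_k$, and hence $q_k=c_k$. □

The second relation in (4) is formula (15) of [2], written in the rescaled basis.

## 3 Restriction to a half-line

This section contains all the analysis that we need.

**Lemma 3.1.** *Let $F$ be a logarithmically homogeneous self-concordant barrier on a regular convex cone $K$. If $u,v\in\partial K$ and $x=u+v\in K^o$, then $-F'(x)[u]\ge1$.*

*Proof.* For $y,w\in K^o$ and $s>0$, convexity and (3) give

$$F(y)+F'(y)[sw-y]\le F(sw)=F(w)-\nu\log s.$$

Divide by $s$ and let $s\to\infty$. By continuity in $w$ we obtain

$$F'(y)[w]\le0\qquad\forall\ y\in K^o,\ w\in K.\tag{5}$$

For $t>0$ the point $v+tu$ lies in $\min(t,1)\,x+K\subset K^o$. Put $\varphi(t)=F(v+tu)$. By (2) we have $\varphi(t)\to+\infty$ as $t\to0$, so the nonnegative function $\varphi''$ is unbounded near $0$. For $\varepsilon>0$, the function $g=(\varphi''+\varepsilon)^{-1/2}$ therefore has $\liminf_{t\to0}g(t)=0$. Moreover, (1) gives

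$$|g'|=\frac{|\varphi'''|}{2(\varphi''+\varepsilon)^{3/2}}\le1.$$

Hence $g(t)\le t$, and letting $\varepsilon\to0$ yields $\varphi''(t)\ge t^{-2}$. Since $\varphi'\le0$ by (5), for every $T>1$ we have

$$-F'(x)[u]=-\varphi'(1)\ \ge\ \varphi'(T)-\varphi'(1)\ \ge\ \int_1^T\frac{dt}{t^2}=1-\frac1T.$$

Now let $T\to\infty$. □

## 4 Main result

We now combine the two lemmas.

**Theorem 4.1** (Hildebrand [2, Theorem 4.4]). *Under Assumption 2.1, the parameter $\nu$ of every logarithmically homogeneous self-concordant barrier $F$ on $K$ satisfies*

$$\nu\ \ge\ \nu_*=\frac{2}{1-\dfrac{\left|\sum_kq_k-2\right|}{\sum_k|q_k|}}.\tag{6}$$

*Proof.* Let $p=-F'(x^*)$, and take $u_k,v_k$ from Lemma 2.2. Differentiating (3) at $\alpha=1$ gives $\langle p,x^*\rangle=\nu$. Thus $\langle p,u_k\rangle$ and $\langle p,v_k\rangle$ have sum $\nu$, and by Lemma 3.1 each is at least $1$. Consequently $\nu\ge2$ and

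$$|\nu-2\langle p,u_k\rangle|\le\nu-2.$$

By (4) we also have $\sum_kq_k\langle p,u_k\rangle=\nu$. Therefore

$$\nu\,\Big|\sum_kq_k-2\Big|=\Big|\sum_kq_k\big(\nu-2\langle p,u_k\rangle\big)\Big|\le(\nu-2)\sum_k|q_k|.$$

Since $x^*\ne0$, not all $q_k$ vanish. Dividing by $\nu\sum_k|q_k|$ shows that the denominator in (6) is at least $2/\nu$. It is thus positive, and (6) follows. □

The simplified form of the bound in [2, Theorem 5.4] is immediate.

**Corollary 4.2.** *Suppose in addition that $x^*$ lies in the cone generated by $e_1,\dots,e_n$, and put $Q=\sum_kq_k$. Then $\nu_*=Q/(Q-1)$ if $Q\le2$, and $\nu_*=Q$ if $Q\ge2$.*

*Proof.* By (4) all $q_k$ are nonnegative. Insert $\sum_k|q_k|=Q$ into (6). □

## 5 Relation with earlier estimates

### 5.1 Estimates on 2-dimensional sections

Let $x=u+v$ be as in Lemma 3.1, and let $p=-F'(x)$. In the plane spanned by $u$ and $v$, the cross-ratio used in [2, Lemma 3.1] equals $r=-\langle p,v\rangle/\langle p,u\rangle$. That lemma asserts

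$$\nu\ \ge\ \frac{2}{1-\left|\frac{r+1}{r-1}\right|}=\frac{\nu}{\min(\langle p,u\rangle,\langle p,v\rangle)}.$$

It is therefore equivalent to our Lemma 3.1, applied to both $u$ and $v$.

Similarly, taking the quotient of the two estimates in [7, Lemma 3.2] eliminates the Hessian and leaves $(\nu-1)^{-1}\le-r\le\nu-1$. This is again the same statement. The information on the Hessian is used for the sharper bounds in [6, 7], but Theorem 4.1 does not require it.

### 5.2 Nesterov's bound

A *$\nu$-self-concordant barrier*, with $\nu>0$, is defined by replacing (3) with

$$(F'(x)[h])^2\le\nu\,F''(x)[h,h]\qquad\text{for all interior points }x\text{ and all }h.\tag{7}$$

Condition (7) follows from (3) [5, Prop. 2.3.4], and it makes sense on general convex sets.

Theorem 4.3.1 of [4] states the following. Let $C$ be a closed convex set, let $x\in C^o$, and let $w_k$ be finitely many recession directions of $C$. Suppose that $\alpha_k,\beta_k>0$ satisfy $x-\beta_kw_k\notin C^o$ for all $k$ and $x-\sum_k\alpha_kw_k\in C$. Then every $\nu$-self-concordant barrier on $C$ has $\nu\ge\sum_k\alpha_k/\beta_k$.

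Lemma 2.2 shows that (6) is a bound of this type. Discard the indices with $q_k=0$, and put

$$P=\sum_{q_k>0}q_k,\qquad N=\sum_{q_k<0}|q_k|.$$

Let $(w_k,w_k')=(u_k,v_k)$ if $q_k>0$, and $(w_k,w_k')=(v_k,u_k)$ if $q_k<0$. Then (4) gives

$$\sum_k|q_k|\,w_k=(N+1)\,x^*,\qquad\sum_k|q_k|\,w_k'=(P-1)\,x^*.$$

The second sum is a nonzero element of $K$, so $P>1$. Apply Nesterov's theorem twice with $C=K$, $x=x^*$ and $\beta_k=1$: first to the $w_k$ with $\alpha_k=|q_k|/(N+1)$, and then to the $w_k'$ with $\alpha_k=|q_k|/(P-1)$. The result is

$$\nu\ \ge\ \frac{P+N}{\min(N+1,\,P-1)}=\frac{2(P+N)}{P+N-|P-N-2|}=\nu_*.$$

## 6 An extension and an example

The proof of Theorem 4.1 uses Assumption 2.1 only through (4), and it uses little of (3). This gives the following extension.

**Theorem 6.1.** *Let $K$ be a regular convex cone and let $x^*\in K^o$. Suppose that $u_k,v_k\in\partial K$ and $q_k\in\mathbb R$, $k=1,\dots,m$, satisfy (4), where $m$ is arbitrary. Then (6) holds for every convex $C^3$ function $F:K^o\to\mathbb R$ which satisfies (1), (2) and (7) with $\nu>0$.*

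*Proof.* We first recall the proof of the standard inequality [4, Theorem 4.2.4]

$$F'(x)[y-x]\le\nu\qquad\forall\ x\in K^o,\ y\in K.\tag{8}$$

By continuity we may take $y\in K^o$. Put $\chi(t)=F'(x+t(y-x))[y-x]$ for $t\in[0,1]$. We may assume $\chi(0)>0$. By (7) we have $\chi'\ge\chi^2/\nu$, so $\chi$ stays positive and $0<1/\chi(1)\le1/\chi(0)-1/\nu$. This proves (8).

Taking $y=x+sw$ in (8), with $w\in K$ and $s\to\infty$, gives (5). The proof of Lemma 3.1 used (3) only to obtain (5), so the lemma holds for $F$. The proof of Theorem 4.1, with $\mu=-F'(x^*)[x^*]$ in place of $\nu$, now gives $\mu\ge\nu_*$. Finally, (8) with $y=0$ gives $\nu\ge\mu$. □

In applications one can read the $q_k$ off from (4), without constructing the points $z_k$. As an illustration we recover the bound of [2, Corollary 6.2].

**Example 6.2.** Let $K=\{(x_0,x)\in\mathbb R\times\mathbb R^d\mid x_0\ge\|x\|_\infty\}$ with $d\ge2$. Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$, and let $\mathbf 1=\sum_kb_k$. For $0<\varepsilon<1/d$ put

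$$x^*=(1,(1-2\varepsilon)\mathbf 1),\qquad u_k=\varepsilon\,(1,\mathbf 1-2b_k)\quad(k\le d),\qquad u_{d+1}=(1-\varepsilon)(1,\mathbf 1).$$

Then $x^*\in K^o$, all $u_k$ and $x^*-u_k$ lie in $\partial K$, and

$$x^*=u_1+\dots+u_d+\frac{1-d\varepsilon}{1-\varepsilon}\,u_{d+1}.$$

Hence $\nu\ge d+\frac{1-d\varepsilon}{1-\varepsilon}$. Letting $\varepsilon\to0$ gives $\nu\ge d+1$.

## References

[1] Hamza Fawzi and James Saunderson. Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581, 2022.

[2] Roland Hildebrand. A lower bound on the optimal self-concordance parameter of convex cones. Preprint, Optimization Online, June 2011. Published as: A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.*, 142:311–329, 2013. Numbering follows the preprint.

[3] Roland Hildebrand. Projectively self-concordant barriers. *Math. Oper. Res.*, 47(3):2444–2463, 2022. Numbering follows arXiv:1909.01883.

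[4] Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, Boston, 2004.

[5] Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[6] Vitali Pirau and Roland Hildebrand. Improving the lower bound on the barrier parameter. arXiv:2612.13010, 2026.

[7] Rui-Jin Zhang, Wenhao Fu, and Yu-Hong Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404, 2026.
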